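\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Uniform limit theorems under heavy truncation]{Uniform limit theorems under arbitrarily heavy random truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Left truncation, Lynden-Bell estimator, uniform limit theorems, stable laws, Greenwood's formula, bootstrap}

\begin{abstract}
We study the Lynden-Bell estimator in the random left truncation model, assuming only that the distribution $F$ of interest and the truncation distribution $G$ are continuous and that $F$ is identifiable. For every pointwise measurable class of functions with an integrable envelope, and every normalization of smaller order than $\sqrt n$, the Lynden-Bell process converges in law if and only if an explicit i.i.d.\ empirical process does, and the limits agree. The same equivalence holds for almost sure rates $n^{-\gamma}$ with $\gamma<1/2$. We then treat the case $\int dF/G=\infty$, which the classical central limit theorems exclude. Over a bounded class with a finite uniform entropy integral and uniform limits at the left endpoint, the process reduces to a term of rank one. When this term does not vanish, we find all nonzero limits (Gaussian, stable, or a deterministic bias) and the exact condition for each. When $\int dF/G=\infty$, Greenwood's formula and Efron's bootstrap are valid for $F(y)$, $0<F(y)<1$, if and only if $\int_{G\ge u}dF/G$ is slowly varying as $u\downarrow0$.
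\end{abstract}

\maketitle

\section{\bf Introduction and Preliminaries}

For sums of independent and identically distributed (i.i.d.) random variables, the law of large numbers (LLN) and the central limit theorem (CLT) are the two ends of a complete theory. Between a finite mean and a finite variance lie the Marcinkiewicz--Zygmund laws and the stable limits, and it is known exactly when Student's statistic and the bootstrap can be trusted. Much of this theory has versions that are uniform over a class of functions; see \cite{LT,VW}. For randomly truncated data, the two ends are known. This paper supplies the part in between.

In the random left truncation model, $Y$ and $T$ are independent with distribution functions $F$ and $G$, and the pair is recorded only if $T\le Y$. Let $\alpha>0$ be the probability of this event. The recorded pairs $X_i=(Y_i,T_i)$ form an i.i.d.\ sequence, to which $P$ and $E$ refer. For continuous $F$ and $G$, the laws $F^*$ of $Y_1$ and $G^*$ of $T_1$, and the function $C(y)=P(T_1\le y\le Y_1)$, satisfy
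\begin{equation}\label{model}
dF^*=\frac{G\,dF}{\alpha},\qquad dG^*=\frac{(1-F)\,dG}{\alpha},\qquad C=\frac{G(1-F)}{\alpha}.
\end{equation}
Let $a_F,b_F$ be the endpoints of the support of $F$, and define $a_G$ likewise. The law of the data does not change if $F$ is conditioned on $[a_G,\infty)$, and only this conditional distribution can be estimated. We therefore take it as the target, so that $a_G\le a_F$.

With $R_n(y)=\sum_{j\le n}I(T_j\le y\le Y_j)$, the estimator of Lynden-Bell \cite{LB} is given by
\[
1-F_n(y)=\prod_{i\le n:\,Y_i\le y}\Big(1-\frac1{R_n(Y_i)}\Big).
\]
It is a probability distribution with mass $w_{ni}=(1-F_n(Y_i-))/R_n(Y_i)$ at $Y_i$. We study the process
\[
W_n(\varphi)=\int\varphi\,d(F_n-F),\qquad\varphi\in\cF,
\]
as an element of $\ell^\infty(\cF)$, with the supremum norm $\|\cdot\|_\cF$.

Chen, Chao and Lo \cite{CCL} proved that $F_n\to F$ uniformly almost surely, and He and Yang \cite{HY1} proved the strong law for $\int\varphi\,dF_n$. Asymptotic normality was obtained by Woodroofe \cite{Wo}, and developed in \cite{WJT,KG,St,SW}. On the whole line it rests on Woodroofe's condition
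\begin{equation}\label{wood}
\int\frac{dF}{G}<\infty .
\end{equation}
The CLT of Stute and Wang \cite{SW} assumes \eqref{wood} and $\int\varphi^2G^{-1}dF<\infty$. Fakoor and Zamini \cite{FZ}, whose paper is our starting point, gave uniform versions of the LLN and of the CLT under bracketing conditions, the latter for $a_G<a_F$. Recent uniform results for related estimators, such as \cite{MWC}, also concern the $\sqrt n$ scale.

Condition \eqref{wood} fails in quite ordinary situations. It fails whenever $G$ has a bounded density and $F$ has a density bounded away from zero just to the right of a finite $a_G$. This includes uniform truncation (length-biased sampling) of a lifetime whose density is continuous and positive at the origin. It also fails when $F=G$, which is the model simulated in \cite{SW}. Woodroofe \cite{Wo} pointed out that other limits may occur without \eqref{wood}, and indicated stable ones when $G$ is a power of $F$. We know of no general description of the rates and limits, and of no criterion for the validity of the usual confidence intervals.

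We obtain these by comparing $W_n$ with an ordinary empirical process. Put
\[
V(y)=\frac{\alpha}{G(y)},\qquad f_\varphi=\Big(\varphi-\int\varphi\,dF\Big)V,\qquad U_n(\varphi)=\frac1n\sum_{i=1}^nf_\varphi(Y_i),
\]
and $V_i=V(Y_i)$. By \eqref{model}, $E\varphi(Y_1)V_1=\int\varphi\,dF$. Hence $EV_1=1$, the process $U_n$ is centered, and \eqref{wood} says that $EV_1^2<\infty$. Up to a factor tending to one, $U_n$ is the error of the estimator with weights $V_i/\sum_jV_j$. This is the maximum likelihood estimator when $G$ is \emph{known} (Vardi \cite{Va}). On the $\sqrt n$ scale, knowledge of $G$ generally lowers the variance (Wang \cite{Wa}). We show that it has no effect on the limit laws on any coarser scale.

The following definitions are used throughout. Convergence in law in $\ell^\infty(\cF)$ to a tight limit is understood as in \cite{VW} and written $\Rightarrow$.

\begin{definition}
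A class $\cF$ of Borel functions on $\R$ is \emph{admissible} if it has an $F$-integrable envelope and is pointwise measurable. The latter means that every member is a pointwise limit of a sequence from one countable subclass.
\end{definition}

\begin{definition}
An admissible class is \emph{regular} if it is uniformly bounded, its covering numbers satisfy
\[
\int_0^1\sup_Q\sqrt{\log N(\epsilon,\cF,L^2(Q))}\,d\epsilon<\infty
\]
with the supremum over finitely supported probabilities, and $\varphi(y)$ has a limit $\varphi(a_F+)$ as $y\downarrow a_F$, uniformly in $\varphi\in\cF$. We then put
\[
\kappa(\varphi)=\varphi(a_F+)-\int\varphi\,dF .
\]
\end{definition}

For example, $\{I_{(-\infty,t]}:t\ge t_1\}$ is regular for every $t_1>a_F$, with $\kappa=1-F(t)$.

For $d\in\R^n$, let $|d|_q=(\sum_i|d_i|^q)^{1/q}$. Let $\Theta_M(d)$ be the Euclidean distance from $d$ to the cube $[-M/\sqrt n,M/\sqrt n]^n$.

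\begin{definition}
A sequence of random vectors $d_n\in\R^n$ is \emph{negligible} if
\begin{itemize}
\item[(N1)] $|d_n|_q\to0$ almost surely (a.s.) for every $q\in(2,\infty]$;
\item[(N2)] $\lim_{M\to\infty}\limsup_{n\to\infty}P(\Theta_M(d_n)>\epsilon)=0$ for every $\epsilon>0$.
\end{itemize}
\end{definition}

Section 2 states a comparison theorem for the weights $w_{ni}$ and derives the limit theorems from it. Section 3 contains the auxiliary lemmas and the longer proofs. The letter $c$ denotes constants that do not depend on $n$.

\section{\bf Main results}

All results are proved under the following assumption.

\medskip
{\bf Assumption A.} $F$ and $G$ are continuous and $a_G\le a_F$.
\medskip

\begin{theorem}\label{weights}
Under Assumption A there is a negligible sequence $(\delta_n)$ such that
\[
w_{ni}=\frac{V_i(1+\delta_{ni})}{D_n}\quad(i\le n),\qquad D_n=\sum_{j=1}^nV_j(1+\delta_{nj}).
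\]
In particular, $D_n/n\to1$ and $\max_{i\le n}|nw_{ni}/V_i-1|\to0$ a.s.
\end{theorem}

The proof is given in Section 3. The theorem controls all the weights, including those of the extreme observations, and it yields the identity
\begin{equation}\label{id}
D_nW_n(\varphi)=nU_n(\varphi)+\sum_{i=1}^nf_\varphi(Y_i)\delta_{ni}.
\end{equation}
By (N2), for every $\epsilon>0$ there is an $M$ such that for large $n$, with probability at least $1-\epsilon$,
\begin{equation}\label{dual}
\Big|\sum_{i=1}^nx_i\delta_{ni}\Big|\le\epsilon|x|_2+\frac M{\sqrt n}|x|_1\qquad\text{for all }x\in\R^n .
\end{equation}
Since \eqref{dual} holds for all $x$ at once, no entropy condition is needed to use it. For an admissible class, write
\[
A_i=\sup_{\varphi\in\cF}|f_\varphi(Y_i)|,\qquad Q_n=\sup_{\varphi\in\cF}\Big(\sum_{i=1}^nf_\varphi(Y_i)^2\Big)^{1/2}.
\]
These variables are measurable, and $EA_1<\infty$. The next proposition is also proved in Section 3.

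\begin{proposition}\label{compare}
Let Assumption A hold, let $\cF$ be admissible and let $b_n>0$. If either $n\|W_n\|_\cF$ or $n\|U_n\|_\cF$ is $O_P(b_n)$, then $Q_n=O_P(b_n+\sqrt n)$. If also $b_n/\sqrt n\to\infty$, then $n\|W_n-U_n\|_\cF=o_P(b_n)$.
\end{proposition}

\subsection{\bf Uniform LLN}

The two processes obey the same strong laws.

\begin{theorem}\label{ulln}
Let Assumption A hold and let $\cF$ be admissible. Let $a_n>0$ be such that $a_n/n^\gamma$ is nonincreasing for some $\gamma\in[0,1/2)$. Then
\[
a_n\|W_n\|_\cF\to0\ \ a.s.\qquad\Longleftrightarrow\qquad a_n\|U_n\|_\cF\to0\ \ a.s.
\]
Either statement implies $\sum_nP(A_1>n/a_n)<\infty$.
\end{theorem}

\begin{proof}
Put $b_n=n/a_n$, $S_n=nU_n$ and $p=1/(1-\gamma)\in[1,2)$. Then $b_n/n^{1/p}$ is nondecreasing. Fix $r\in(p,2)$, let $q>2$ be its conjugate exponent, and put $s=r/p>1$. Define
\[
L_n=\Big(\sum_{i\le n}A_i^r\Big)^{1/r},\qquad\nu_i=\min\{k\ge1:b_k\ge A_i\}.
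\]
If $\nu_i\le n$, then $A_i/b_n\le(\nu_i/n)^{1/p}$. Therefore
\begin{equation}\label{Ln}
(L_n/b_n)^r\le\sum_{i\le n}(\nu_i/n)^s\qquad\text{on }\{\max\nolimits_{i\le n}\nu_i\le n\}.
\end{equation}

Suppose first that $\sum_nP(A_1>b_n)<\infty$, that is, $E\nu_1<\infty$. Then $\max_{i\le n}\nu_i/n\to0$ and $\sum_{i\le n}\nu_i/n$ is bounded a.s., so $L_n=o(b_n)$ a.s. By \eqref{id}, H\"older's inequality and (N1),
\[
\|D_nW_n-S_n\|_\cF\le L_n|\delta_n|_q=o(b_n)\quad a.s.
\]
This proves the equivalence when the series converges. It remains to show that each statement forces convergence of the series.

If $\|S_n\|_\cF=o(b_n)$ a.s., then $A_n\le\|S_n\|_\cF+\|S_{n-1}\|_\cF=o(b_n)$ a.s., and the Borel--Cantelli lemma applies.

Now let $a_n\|W_n\|_\cF\to0$ a.s. Proposition \ref{compare} gives $\|S_n\|_\cF=o_P(b_n)$. Let $(Y_i')$ be an independent copy of $(Y_i)$. L\'evy's inequality for the largest summand of the symmetrized sum gives
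\[
nP(A_1>b_n)P(A_1\le b_n/2)\le nP\Big(\sup_\varphi|f_\varphi(Y_1)-f_\varphi(Y_1')|>b_n/2\Big)\to0 .
\]
Thus $nP(\nu_1>n)\to0$. By dominated convergence,
\[
nE\min\{1,(\nu_1/n)^s\}=s\int_0^1x^{s-1}\,nP(\nu_1>nx)\,dx\to0,
\]
and \eqref{Ln} gives $L_n=o_P(b_n)$. So the events $E_n=\{\|S_{n-1}\|_\cF+L_{n-1}\le b_n/2\}$ have probability tending to one.

Suppose that $\pi_n=P(A_1>b_n)$ is not summable. Then
\[
\sum_{n\le N}\pi_nI(E_n)\Big/\sum_{n\le N}\pi_n\to1\quad\text{in }L^1,
\]
so $\sum_n\pi_nI(E_n)=\infty$ a.s. The event $E_n$ depends only on $X_1,\dots,X_{n-1}$. By the conditional Borel--Cantelli lemma, $E_n\cap\{A_n>b_n\}$ occurs infinitely often a.s. For each such $n$ with $|\delta_n|_q\le1/4$, \eqref{id} gives
\[
D_n\|W_n\|_\cF\ge\tfrac34A_n-\|S_{n-1}\|_\cF-L_{n-1}\ge b_n/4 .
\]
This contradicts $a_n\|W_n\|_\cF\to0$.
\end{proof}

The choice $a_n=1$ gives the uniform LLN of \cite{FZ} for admissible classes, since multiplication by $V$ turns $L^1(F)$-brackets into $L^1(F^*)$-brackets. For the distribution function we get an exact criterion for each rate. Chen and Lo \cite{CL} proved its counterpart for the Kaplan--Meier estimator.

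\begin{corollary}\label{rates}
Under Assumption A, for $0\le\gamma<1/2$,
\[
n^\gamma\sup_{t\in\R}|F_n(t)-F(t)|\to0\ \ a.s.\qquad\Longleftrightarrow\qquad\int G^{-\gamma/(1-\gamma)}\,dF<\infty .
\]
\end{corollary}

\begin{proof}
With $p=1/(1-\gamma)$, the condition reads $EV_1^p<\infty$. For the class of all $I_{(-\infty,t]}$ we have $V_1/2\le A_1\le V_1$, so necessity follows from Theorem \ref{ulln}.

Conversely, let $EV_1^p<\infty$, let $N$ run through the powers of $2$, and put $f_\varphi^N=f_\varphi I(V\le N^{1/p})$. Then $\sum_NNP(V_1>N^{1/p})<\infty$, and
\[
N\sup_\varphi|Ef^N_\varphi(Y_1)|\le NE[V_1;V_1>N^{1/p}]=o(N^{1/p}).
\]
Doob's inequality and the uniform entropy inequality \cite[Theorem 2.14.1]{VW} give
\[
E\max_{n\le N}\sup_\varphi\Big|\sum_{i\le n}\big(f^N_\varphi(Y_i)-Ef^N_\varphi(Y_1)\big)\Big|^2\le cNE[V_1^2;V_1\le N^{1/p}].
\]
After division by $N^{2/p}$, the right side is summable over $N$. Hence $n\|U_n\|_\cF=o(n^{1/p})$ a.s., and Theorem \ref{ulln} applies.
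\end{proof}

\subsection{\bf Uniform CLT}

Below the $\sqrt n$ normalization, the two processes also have the same limit laws.

\begin{theorem}\label{uclt}
Let Assumption A hold, let $\cF$ be admissible and let $0<a_n=o(\sqrt n)$. Then, for any tight random element $W$ of $\ell^\infty(\cF)$,
\[
a_nW_n\Rightarrow W\qquad\Longleftrightarrow\qquad a_nU_n\Rightarrow W,
\]
and in that case $a_n\|W_n-U_n\|_\cF\to0$ in probability. The hypothesis $a_n=o(\sqrt n)$ may be dropped if $\int(\varphi-\int\varphi\,dF)^2G^{-1}dF=\infty$ for some $\varphi\in\cF$.
\end{theorem}

\begin{proof}
Convergence in law implies boundedness in probability, so Proposition \ref{compare} applies with $b_n=n/a_n$. Under the last condition, $Ef_\varphi(Y_1)^2=\infty$ and $Q_n/\sqrt n\to\infty$ a.s. The bound $Q_n=O_P(b_n+\sqrt n)$ then forces $b_n/\sqrt n\to\infty$.
\end{proof}

\begin{remark}
It follows that every $W(\varphi)$ is stable or constant. Theorem \ref{weights} involves only the weights. So Theorems \ref{ulln} and \ref{uclt} hold with the same proofs when $\varphi$ also depends on a covariate observed with $Y$, provided that $Y$ and the covariate are jointly independent of $T$.
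\end{remark}

We now make the limits explicit in the case excluded by \eqref{wood}.

\medskip
{\bf Assumption B.} $\int dF/G=\infty$.
\medskip

Put
\[
\xi_n=\frac1n\sum_{i=1}^n(V_i-1),\qquad\sigma_n=\frac1n\Big(\sum_{i=1}^nV_i^2\Big)^{1/2},
\]
and, for $0<u<1$,
\[
K(u)=\int_{\{G<u\}}dF,\qquad\ell(u)=\int_{\{G\ge u\}}\frac{dF}G .
\]
Under Assumptions A and B we have $\sigma_n\to0$ and $\sqrt n\,\sigma_n\to\infty$ a.s., because $EV_1=1$ and $EV_1^2=\infty$.

\begin{theorem}\label{class}
Let Assumptions A and B hold, and let $\cF$ be regular with $\kappa\not\equiv0$. There are constants $a_n>0$ such that $a_nW_n$ converges in law to a limit that is not a.s.\ zero if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\ell$ is slowly varying at $0$;
\item[(ii)] $K$ is regularly varying at $0$ with an index $\theta\in(0,1)$;
\item[(iii)] $K$ is slowly varying at $0$.
\end{itemize}
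The limit is $W(\varphi)=\xi\,\kappa(\varphi)$, where $\xi$ is the limit in law of $a_n\xi_n$. In case \textup{(i)}, $\xi$ is centered normal. In case \textup{(ii)}, it is centered, stable of index $1+\theta$ and totally skewed to the right. In case \textup{(iii)}, it is a negative constant.
\end{theorem}

The proof uses the following reduction, which needs no regular variation. It is established in Section 3.

\begin{proposition}\label{rankone}
Under Assumptions A and B, for every regular class,
\[
\|W_n-\xi_n\kappa\|_\cF=o_P(|\xi_n|+\sigma_n).
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{class}}]
Suppose that $a_nW_n$ converges in law, and choose $\varphi$ with $\kappa(\varphi)\ne0$. Near $a_F$ we have $|f_\varphi|\ge|\kappa(\varphi)|V/2$, and away from $a_F$ the function $V$ is bounded. Thus $n\sigma_n\le c(Q_n+\sqrt n)$. Proposition \ref{compare} and $\sqrt n\,\sigma_n\to\infty$ give $a_n\sigma_n=O_P(1)$. Proposition \ref{rankone} then gives $a_n\xi_n=O_P(1)$, and therefore
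\begin{equation}\label{red}
a_n\|W_n-\xi_n\kappa\|_\cF\to0\quad\text{in probability}.
\end{equation}
Conversely, suppose that $a_n\xi_n$ converges in law. Lemma \ref{square} below, applied to the single function $V-1$, gives $a_n\sigma_n=O_P(1)$, so \eqref{red} holds again.

Hence $a_nW_n$ converges exactly when $a_n\xi_n$ does, and its limit is $\xi\kappa$. Finally,
\[
K(u)=E[V_1;V_1>\alpha/u],\qquad\alpha\ell(u)=E[V_1^2;V_1\le\alpha/u],
\]
and Lemma \ref{classical}(a) below gives the three cases.
\end{proof}

\begin{remark}
If $F=G$, then $\alpha=1/2$ and $\ell(u)=\log(1/u)$. Over the classes of Theorem \ref{class} we get $2\sqrt{n/\log n}\;W_n\Rightarrow\xi\kappa$ with $\xi$ standard normal. If $G=F^\lambda$ with $\lambda>1$, case (ii) holds with $\theta=1/\lambda$ and $a_n=n^{1/(1+\lambda)}$. If $G=\exp(1-1/F)$, case (iii) holds. The error is then dominated by a deterministic bias.
\end{remark}

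\subsection{\bf Greenwood's formula and the bootstrap}

Greenwood's estimate of the variance of $F_n(t)$ is
\[
s_n^2(t)=(1-F_n(t))^2\sum_{i\le n:\,Y_i\le t}\frac1{R_n(Y_i)(R_n(Y_i)-1)} .
\]
Let $X_1^\#,\dots,X_n^\#$ be drawn with replacement from $X_1,\dots,X_n$, and let $P^\#$ denote probability given the data. Let $F_n^\#$ be the Lynden-Bell estimator of the resample. As usual, a value of $Y$ that occurs $m$ times, with $R$ pairs at risk, contributes the factor $1-m/R$.

\begin{theorem}\label{infer}
Let Assumptions A and B hold, and let $a_F<y<b_F$. The following are equivalent:
\begin{itemize}
\item[(a)] $\ell$ is slowly varying at $0$;
\item[(b)] $(F_n(y)-F(y))/s_n(y)\Rightarrow N(0,1)$;
\item[(c)] $\sup_x|P^\#(F_n^\#(y)-F_n(y)\le x)-P(F_n(y)-F(y)\le x)|\to0$ in probability.
\end{itemize}
If they hold, then for every compact interval $J\subset(a_F,b_F)$,
\begin{equation}\label{simul}
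\sup_{t\in J}\frac{|F_n(t)-F(t)|}{s_n(t)}\Rightarrow|N(0,1)| ,
\end{equation}
and, with $B$ a standard Brownian motion,
\begin{equation}\label{KS}
\Big(\sum_{i=1}^nw_{ni}^2\Big)^{-1/2}\sup_{t\in\R}|F_n(t)-F(t)|\Rightarrow\sup_{0\le s\le1}|B(s)| .
\end{equation}
\end{theorem}

Under Assumption B and (a), the pointwise Greenwood intervals are thus asymptotically a simultaneous band on $J$, at the same level. Formula \eqref{KS} gives an asymptotically exact Kolmogorov band on the whole line. Neither requires knowledge of the rate. For a sample mean, the analogues of the equivalences are due to Gin\'e, G\"otze and Mason \cite{GGM}, Gin\'e and Zinn \cite{GZ}, and Hall \cite{Ha}.

\section{\bf Proofs}

We begin with two lemmas that produce negligible sequences.

\begin{lemma}\label{closure}
A sum of two negligible sequences is negligible. If $(d_n)$ is negligible, then so is $(d_n')$ in each of the following cases:
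\begin{itemize}
\item[(a)] a.s.\ for all large $n$, $|d_{ni}'|\le c|d_{ni}|$ for every $i$;
\item[(b)] $d_n'=\mathsf K_nd_n$, where $\mathsf K_n$ is a random nonnegative matrix whose row and column sums are at most $c$, a.s.\ for all large $n$.
\end{itemize}
The same statements hold for property \textup{(N2)} alone, and then the bounds are needed only with probability tending to one.
\end{lemma}

\begin{proof}
We have $\Theta_{2M}(d+d')\le\Theta_M(d)+\Theta_M(d')$. In (a) and (b), $d_n'$ is the image of $d_n$ under a linear map of norm at most $c$ on $\ell^1$ and on $\ell^\infty$, hence on every $\ell^q$. Thus $|d_n'|_q\le c|d_n|_q$ and $\Theta_{cM}(d_n')\le c\,\Theta_M(d_n)$.
\end{proof}

If $\eta_1,\eta_2,\dots$ are i.i.d.\ and integrable, then
\begin{equation}\label{diag}
\sum_{i\le n}(\eta_i/n)^2\le\frac{\max_{i\le n}|\eta_i|}n\cdot\frac{\sum_{i\le n}|\eta_i|}n\to0\quad a.s.,
\end{equation}
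so the vectors $(\eta_i/n)_{i\le n}$ are negligible.

\begin{lemma}\label{kernel}
Let $k\ge0$ be a measurable kernel with $Ek(X_1,X_2)^2<\infty$ and $Ek(X_1,X_1)<\infty$. Put $\bar k(x)=Ek(x,X_1)$. Then the vectors
\[
d_{ni}=\frac1n\sum_{j=1}^nk(X_i,X_j)-\bar k(X_i),\qquad i\le n,
\]
are negligible. The vectors $d_n^\#$ obtained by replacing each $X_i$ by $X_i^\#$, with the same $\bar k$, satisfy \textup{(N2)}.
\end{lemma}

\begin{proof}
Put $\tilde k_{ij}=k(X_i,X_j)-\bar k(X_i)$. By \eqref{diag}, the terms with $j=i$ are negligible. It remains to treat $d_{ni}'=n^{-1}\sum_{j\le n,\,j\ne i}\tilde k_{ij}$. Given $X_i$, its summands are i.i.d.\ and centered.

\emph{Property} (N2). Split $k=\min(k,L)+(k-L)_+$. The vector belonging to the second kernel has expected squared norm at most $E(k(X_1,X_2)-L)_+^2$. Each coordinate $z$ of the vector belonging to the first kernel has $Ez^4\le3L^4/n^2$, and $(|z|-M/\sqrt n)_+^2\le nz^4/M^2$. Hence
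\begin{equation}\label{N2}
E\Theta_M(d_n')\le\sqrt3L^2/M+\big\{E(k(X_1,X_2)-L)_+^2\big\}^{1/2}.
\end{equation}
Let $M\to\infty$ and then $L\to\infty$.

\emph{Property} (N1). Fix $q\in(2,\infty)$, and let $N$ run through the powers of $2$. For $i\le N$, put
\[
\Delta_{Ni}=\frac1N\max_{n\le N}\Big|\sum_{j\le n,\,j\ne i}\tilde k_{ij}\Big| .
\]
For $N/2<n\le N$ we have $|d_n'|_q^q\le2^q\sum_{i\le N}\Delta_{Ni}^q$. So it suffices to prove
\begin{equation}\label{sum}
\sum_N\sum_{i\le N}E\min(1,\Delta_{Ni}^q)<\infty .
\end{equation}
Condition on $X_i$, and let $\rho_i=E[\tilde k_{ij}^2\mid X_i]$ for $j\ne i$. If $\rho_i>N$, bound the minimum by $1$. Otherwise replace $\tilde k_{ij}$ by $\tilde k_{ij}I(|\tilde k_{ij}|\le N)$. This changes some summand with conditional probability at most $NP(|\tilde k_{ij}|>N\mid X_i)$, and it shifts each mean by at most $\rho_i/N\le(\rho_i/N)^{1/2}$. The inequalities of Doob and Rosenthal, applied to the recentered summands, give
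\[
E\min(1,\Delta_{Ni}^q)\le cE\min\{1,(\rho_1/N)^{q/2}\}+cNE\min\{1,|\tilde k_{12}/N|^q\}.
\]
Since $q>2$, summing geometric series gives, for $x\ge0$,
\[
\sum_NN\min\{1,(x/N)^{q/2}\}\le cx,\qquad\sum_NN^2\min\{1,(x/N)^q\}\le cx^2 .
\]
So the sum in \eqref{sum} is at most $cE\tilde k_{12}^2<\infty$.

\emph{The resample.} Write $X_i^\#=X_{I_i}$ and $\bar k_n(x)=n^{-1}\sum_{j\le n}k(x,X_j)$. Then
\begin{align*}
d_{ni}^\#=d_{n,I_i}&+\frac1n\big\{k(X_i^\#,X_i^\#)-\bar k_n(X_i^\#)\big\}\\
&+\frac1n\sum_{j\ne i}\big\{k(X_i^\#,X_j^\#)-\bar k_n(X_i^\#)\big\}.
\end{align*}
For the first vector, the conditional mean of $\Theta_M^2$ equals $\Theta_M(d_n)^2$. The second has conditional expected squared norm at most
\[
n^{-2}\sum_ik(X_i,X_i)^2+n^{-3}\sum_{i,j}k(X_i,X_j)^2=o_P(1).
\]
To the third, apply \eqref{N2} under $P^\#$. The expectation on its right side becomes $n^{-2}\sum_{i,j}(k(X_i,X_j)-L)_+^2$. The diagonal part of this sum tends to zero by \eqref{diag}, and the rest has mean at most $E(k(X_1,X_2)-L)_+^2$. So all three vectors satisfy (N2).
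\end{proof}

To prove Theorem \ref{weights}, we express each weight relative to an interior point. To its left we use a product over the $Y_j$, and to its right a product over the $T_j$. Each product then estimates a bounded cumulative hazard, however heavy the truncation. The second product is a form of the known relation between the product-limit estimators of $F$ and $G$; see \cite{KG,HY2}.

\begin{proof}[\textbf{Proof of Theorem \ref{weights}}]
Fix $y_0\in(a_F,b_F)$. Almost surely, $y_0$ and all the $Y_i$ and $T_i$ are distinct. Let $Z_i$ be the point of $[T_i,Y_i]$ nearest to $y_0$. By \eqref{model},
\begin{equation}\label{EZ}
E\frac1{C(Z_1)}=\int_{-\infty}^{y_0}\frac{dF}{1-F}+1+\int_{y_0}^{b_F}\frac{dG}G<\infty .
\end{equation}

\emph{Step 1: the risk sets.} For $i\le n$, put
\[
v_{ni}=\frac1{nC(Z_i)},\qquad u_{ni}=\frac{R_n(Z_i)}{nC(Z_i)}-1,\qquad u_{ni}^0=\frac{R_n(y_0)}{nC(y_0)}-1 .
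\]
The sequence $(v_n)$ is negligible by \eqref{diag}. The kernel $I(T_j\le Z_i\le Y_j)/C(Z_i)$ has mean $1$ given $X_i$. Its second moment and the mean of its diagonal both equal \eqref{EZ}. So $(u_n)$ is negligible by Lemma \ref{kernel}. The same argument, with $y_0$ in place of $Z_i$, applies to $(u_n^0)$.

In particular, $R_n(y_0)$ and $\min_{i\le n}R_n(Z_i)$ tend to infinity a.s. For large $n$, define $\lambda_{nj}$ and $e_{nj}$ by
\[
\lambda_{nj}=-\log\Big(1-\frac1{R_n(Z_j)}\Big)=v_{nj}(1+e_{nj}).
\]
Since $1/R\le-\log(1-1/R)\le1/(R-1)$,
\begin{equation}\label{e}
\frac1{1+u_{nj}}\le1+e_{nj}\le\frac1{1+u_{nj}-v_{nj}} .
\end{equation}
By Lemma \ref{closure}, $(e_n)$ is negligible.

\emph{Step 2: the cumulative hazards.} Let
\[
\chi_{ij}=I(Y_i\le Y_j\le y_0)+I(y_0<T_j\le Y_i),\qquad k(X_i,X_j)=\frac{\chi_{ij}}{C(Z_j)} .
\]
By \eqref{model},
\[
\bar k(X_i)=\log\frac{1-F(Y_i)}{1-F(y_0)}\ \text{ if }Y_i\le y_0,\qquad\bar k(X_i)=\log\frac{G(Y_i)}{G(y_0)}\ \text{ if }Y_i>y_0 .
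\]
This function is bounded. So is $E[k(X_1,X_2)\mid X_2]$. Indeed, it equals
\[
\frac{F^*(Y_2)}{C(Y_2)}\le\frac1{1-F(y_0)}\ \text{ if }Y_2\le y_0,\qquad\frac{1-F^*(T_2)}{C(T_2)}\le\frac1{G(y_0)}\ \text{ if }T_2>y_0,
\]
and it vanishes otherwise. Consequently,
\[
Ek(X_1,X_2)^2=E\frac{k(X_1,X_2)}{C(Z_2)}\le cE\frac1{C(Z_2)}<\infty .
\]
Also $k(X_1,X_1)\le1/C(Z_1)$. So Lemma \ref{kernel} applies both to $k$ and to its transpose. It follows that the matrix $(k(X_i,X_j)/n)_{i,j\le n}$ has row and column sums at most $c$, a.s.\ for large $n$. Now put
\begin{align*}
h_{ni}&=\sum_{j\le n}\chi_{ij}\lambda_{nj}-\bar k(X_i)\\
&=\Big\{\frac1n\sum_{j\le n}k(X_i,X_j)-\bar k(X_i)\Big\}+\frac1n\sum_{j\le n}k(X_i,X_j)e_{nj}.
\end{align*}
By Lemma \ref{kernel} and Lemma \ref{closure}(b), $(h_n)$ is negligible.

\emph{Step 3: the weights.} Take $n$ so large that $R_n(y_0)\ge1$ and all $R_n(Z_j)\ge2$. If $Y_i\le y_0$, the definitions give
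\[
w_{ni}=\frac{1-F_n(y_0)}{R_n(Y_i)}\exp\Big(\sum_j\chi_{ij}\lambda_{nj}\Big),\qquad V_i=\frac{1-F(y_0)}{C(Y_i)}e^{\bar k(X_i)} .
\]
Let $Y_i>y_0$. Then $R_n>0$ on $[y_0,Y_i]$, since the first $T_j$ after a zero of $R_n$ would have $R_n(Z_j)=1$. Follow the ratio $(1-F_n(t-))/R_n(t)$ as $t$ increases from $y_0$ to $Y_i$. It does not change when $t$ passes some $Y_j$, and it is multiplied by $1-1/R_n(T_j)$ when $t$ reaches some $T_j$. Hence
\[
w_{ni}=\frac{1-F_n(y_0)}{R_n(y_0)}\exp\Big(-\sum_j\chi_{ij}\lambda_{nj}\Big),\qquad V_i=\frac{1-F(y_0)}{C(y_0)}e^{-\bar k(X_i)} .
\]
In both cases,
\[
\frac{nw_{ni}}{V_i}=\frac{1-F_n(y_0)}{1-F(y_0)}(1+\delta_{ni}),\qquad
1+\delta_{ni}=\begin{cases}e^{h_{ni}}/(1+u_{ni}),&Y_i\le y_0,\\ e^{-h_{ni}}/(1+u_{ni}^0),&Y_i>y_0.\end{cases}
\]
For the finitely many remaining $n$, put $\delta_{ni}=nw_{ni}/V_i-1$. Eventually $|\delta_{ni}|\le c(|h_{ni}|+|u_{ni}|+|u_{ni}^0|)$, so $(\delta_n)$ is negligible. The weights sum to one, which gives the stated formula. The last assertions follow from $|\delta_n|_\infty\to0$ and the strong law for the $V_i$.
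\end{proof}

\begin{lemma}\label{bootw}
Under Assumption A, $F_n^\#$ gives the resampled pairs weights proportional to $V(Y_i^\#)(1+\delta_{ni}^\#)$, where $(\delta_n^\#)$ satisfies \textup{(N2)}.
\end{lemma}

\begin{proof}
Repeat the preceding proof, using the last statements of Lemmas \ref{closure} and \ref{kernel}. Property (N2) implies that the largest coordinate tends to zero in probability. So each ``a.s.\ for large $n$'' becomes ``with probability tending to one''.

The only other change comes from ties. Let $m_j$ be the multiplicity of $X_j^\#$ in the resample. Since
\[
1-\frac mR=\prod_{l=0}^{m-1}\Big(1-\frac1{R-l}\Big),
\]
Step 3 remains valid if tied pairs share their mass equally and the copies of a pair use $R,R-1,\dots,R-m+1$ in the definition of $\lambda_{nj}$. Then \eqref{e} holds with $m_jv_{nj}^\#$ in place of $v_{nj}$. A binomial $(n,1/n)$ variable has third moment at most $5$. So the vector $(m_jv_{nj}^\#)_j$ has conditional expected squared norm at most $5|v_n|_2^2\to0$, and it satisfies (N2).
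\end{proof}

The next lemma shows that a sum of i.i.d.\ terms cannot be small compared with its square function. It is the source of the converse implications in our theorems.

\begin{lemma}\label{square}
Let $\mathcal H$ be a countable class of functions with $L=E\sup_{f\in\mathcal H}|f(Y_1)|<\infty$. Put
\[
S_n(f)=\sum_{i\le n}f(Y_i),\qquad Q_n=\sup_{f\in\mathcal H}\Big(\sum_{i\le n}f(Y_i)^2\Big)^{1/2}.
\]
Let $b_n\ge\sqrt n$. Suppose that for every $\epsilon>0$ there is an $M$ such that
\[
P(\|S_n\|_{\mathcal H}>\epsilon Q_n+Mb_n)\le\epsilon\quad\text{for all large }n.
\]
Then $Q_n=O_P(b_n)$.
\end{lemma}

\begin{proof}
Let $(Y_i')$ be an independent copy of the sample, with square function $Q_n'$. Let $\varepsilon_i$ be independent random signs, and put
\[
\Delta=\sup_f\Big|\sum_{i\le n}\varepsilon_i\big(f(Y_i)-f(Y_i')\big)\Big| .
\]
Given $(Y_i)$, choose $f$ with $\sum_if(Y_i)^2\ge Q_n^2/4$, and put $x_i=(|f(Y_i)|-4L)_+$. Then $|x|_2\ge Q_n/2-4L\sqrt n$. Since $P(|f(Y_i')|>4L)\le1/4$, Markov's inequality shows that with conditional probability at least $1/2$,
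\[
\sum_i\big(f(Y_i)-f(Y_i')\big)^2\ge\sum_ix_i^2I(|f(Y_i')|\le4L)\ge|x|_2^2/2 .
\]
By the Paley--Zygmund inequality, $|\sum_i\varepsilon_iz_i|^2\ge|z|_2^2/2$ with probability at least $1/12$, for any fixed $z$. Therefore
\[
P\big(\Delta\ge Q_n/4-2L\sqrt n\mid Y_1,\dots,Y_n\big)\ge1/24 .
\]

Fix $\beta\in(0,1/48]$, and choose $t_n$ with $P(Q_n>t_n)\le\beta\le P(Q_n\ge t_n)$. The event
\[
\{Q_n'\le t_n\le Q_n,\ \Delta\ge Q_n/4-2L\sqrt n\}
\]
has probability at least $\beta(1/24-\beta)\ge\beta/48$.

Now exchange $Y_i$ and $Y_i'$ whenever $\varepsilon_i=-1$. This produces two samples with the original law. Their square functions are at most $Q_n+Q_n'$, and $\Delta$ is the norm of the difference of their sums. By the hypothesis with $\epsilon=\beta/100$, the event
\[
\{\Delta\le2\epsilon(Q_n+Q_n')+2Mb_n\}
\]
has probability at least $1-\beta/50$ for large $n$. The two events therefore intersect. On the intersection, $Q_n/4-2L\sqrt n\le Q_n/8+2Mb_n$, so $t_n\le16(L+M)b_n$. Thus $P(Q_n>16(L+M)b_n)\le\beta$ for large $n$.
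\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{compare}}]
All suprema may be taken over a countable subclass. Use \eqref{id}, \eqref{dual} and the LLN for the $A_i$. For every $\epsilon>0$ there is an $M$ such that for large $n$, with probability at least $1-\epsilon$,
\begin{equation}\label{diff}
\|D_nW_n-nU_n\|_\cF\le\epsilon Q_n+M\sqrt n .
\end{equation}
Recall that $D_n/n\to1$. Under either hypothesis, Lemma \ref{square} therefore applies to $\{f_\varphi\}$ with $b_n+\sqrt n$ in place of $b_n$. This gives $Q_n=O_P(b_n+\sqrt n)$.

If $b_n/\sqrt n\to\infty$, the left side of \eqref{diff} is then $o_P(b_n)$. In particular $n\|W_n\|_\cF=O_P(b_n)$, and so $D_n$ may be replaced by $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{rankone}}]
Since $\cF$ is uniformly bounded, $Q_n\le cn\sigma_n$. By \eqref{diff} and $\sqrt n\,\sigma_n\to\infty$, we have $\|D_nW_n-nU_n\|_\cF=o_P(n\sigma_n)$. So it suffices to prove the assertion for $U_n$. With $\psi=\varphi-\varphi(a_F+)$,
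\[
n\{U_n(\varphi)-\xi_n\kappa(\varphi)\}=H_n(\psi):=\sum_{i\le n}\Big(\psi(Y_i)V_i-\int\psi\,dF\Big).
\]
Let $\Psi$ be the class of these $\psi$, and put $\omega(y)=\sup_{\psi\in\Psi}\sup_{a_F<x\le y}|\psi(x)|$. The function $\omega$ is bounded and tends to zero at $a_F$.

Condition on $m=\min_{i\le n}Y_i$. The other $n-1$ observations are i.i.d.\ with the law $F^*$ conditioned on $(m,\infty)$. Write $E_m$ for integration under this law, and $\sum'$ for sums over these observations. Note that $m\to a_F$ a.s.\ and $nF^*(m)=O_P(1)$.

The variable $(n\sigma_n)^2$ has conditional mean $\beta_n^2=V(m)^2+(n-1)E_mV^2$. Since $V$ is nonincreasing, its conditional variance is at most $V(m)^2\beta_n^2$. Also $V(m)\le n\sigma_n$. Chebyshev's inequality gives $\beta_n^2\le(n\sigma_n)^2+O_P(n\sigma_n\beta_n)$, and hence
\begin{equation}\label{beta}
\beta_n=O_P(n\sigma_n).
\end{equation}
We have $E_m(\psi V)=\int_m^\infty\psi\,dF/(1-F^*(m))$. So, uniformly over any uniformly bounded set of functions $\psi$,
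\begin{equation}\label{H}
\begin{split}
H_n(\psi)={}&\psi(m)V(m)-n\int_{-\infty}^m\psi\,dF\\
&+\sum\nolimits'\{\psi(Y_i)V_i-E_m(\psi V)\}+O_P(1).
\end{split}
\end{equation}
For $\psi\equiv1$, the left side is $n\xi_n$ and the centered sum is $O_P(\beta_n)$. Thus $F(m)=O_P(|\xi_n|+\sigma_n)$. For $\psi\in\Psi$, the first two terms of \eqref{H} are then bounded by
\[
\omega(m)\{V(m)+nF(m)\}=o_P(n|\xi_n|+n\sigma_n).
\]

It remains to bound the centered sum over $\Psi$. The function
\[
\mathcal J(\eta)=\int_0^\eta\sup_Q\sqrt{1+\log N(\epsilon,\Psi,L^2(Q))}\,d\epsilon
\]
is finite and concave, so $\mathcal J(x)\le\mathcal J(\eta)(1+x/\eta)$ for all $x,\eta>0$. Put $\Gamma^2=\sum'V_i^2$ and $\Gamma_\omega^2=\sum'\omega(Y_i)^2V_i^2$. Apply symmetrization and Dudley's bound \cite[Lemma 2.3.1 and Corollary 2.2.8]{VW}, with $Q$ giving mass $V_i^2/\Gamma^2$ to $Y_i$. The conditional mean of the supremum of the absolute centered sum is at most
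\[
cE[\Gamma\mathcal J(\Gamma_\omega/\Gamma)\mid m]\le c\mathcal J(\eta)E[\Gamma+\Gamma_\omega/\eta\mid m].
\]
Since $V$ is bounded on $\{\omega>\eta\}$, we have $\Gamma_\omega\le\eta\Gamma+c_\eta\sqrt n$. So the bound is at most $2c\mathcal J(\eta)\beta_n+c_\eta'\sqrt n$. Use \eqref{beta} and $\sqrt n\,\sigma_n\to\infty$, and let $\eta\downarrow0$. It follows that the supremum is $o_P(n\sigma_n)$.
\end{proof}

We collect the classical facts about sums that are needed.

\begin{lemma}\label{classical}
Let $V_i$ be i.i.d.\ and positive, with $EV_1=1$ and $EV_1^2=\infty$. Put $\Sigma_n=\sum_{i\le n}(V_i-1)$, $\mu_1(x)=E[V_1;V_1>x]$ and $\mu_2(x)=E[V_1^2;V_1\le x]$.

\textup{(a)} There are $b_n>0$ such that $\Sigma_n/b_n$ has a limit in law other than $0$ if and only if, at infinity, either $\mu_2$ is slowly varying or $\mu_1$ is regularly varying with index $-\theta\in(-1,0]$. In the first case the limit is centered normal. For $0<\theta<1$ it is centered, $(1+\theta)$-stable and totally skewed to the right. For $\theta=0$ it is a negative constant.

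\textup{(b)} The following are equivalent: $\mu_2$ is slowly varying; $\Sigma_n/(\sum_{i\le n}V_i^2)^{1/2}\Rightarrow N(0,1)$; and $\sum_{i\le n}V_i^2/b_n^2\to1$ in probability for some $b_n>0$. In that case $\Sigma_n/b_n\Rightarrow N(0,1)$ and, for every $\epsilon>0$,
\begin{equation}\label{DAN}
nP(V_1>\epsilon b_n)\to0,\qquad\frac{n\mu_1(\epsilon b_n)}{b_n}\to0,\qquad\frac{n\mu_2(\epsilon b_n)}{b_n^2}\to1 .
\end{equation}
\end{lemma}

\begin{proof}
(a) A nondegenerate limit is strictly stable. Its index is at least $1$, because the mean is finite. Index $1$ is impossible, since a strictly $1$-stable law is a Cauchy law and $V_1$ is bounded below. By \cite[XVII.5]{Fe}, index $2$ occurs exactly when $\mu_2$ is slowly varying. Index $1+\theta\in(1,2)$ occurs exactly when $P(V_1>x)$ is regularly varying with index $-1-\theta$. By Karamata's theorem \cite[Section 1.6]{BGT}, this is the stated condition on $\mu_1$.

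By the criterion of Rogozin \cite{Ro} and Maller \cite{Ma}, sums of i.i.d.\ copies of an unbounded variable $\eta$ can be scaled to converge to a nonzero constant if and only if $xP(|\eta|>x)=o(|E[\eta;|\eta|\le x]|)$. The constant has the eventual sign of the truncated mean. For $\eta=V_1-1$ this sign is negative, and the criterion reads $xP(V_1>x)=o(\mu_1(x))$. This is equivalent to slow variation of $\mu_1$, since for $\lambda>1$,
\[
\frac{\mu_1(x)-\mu_1(\lambda x)}\lambda\le xP(V_1>x)\le\mu_1(x)-\mu_1(\lambda x)+\frac{\mu_1(\lambda x)}\lambda .
\]

(b) By \cite{GGM}, a self-normalized i.i.d.\ sum is asymptotically standard normal if and only if the summands are centered and in the domain of attraction of the normal law. Since $\sum(V_i-1)^2\sim\sum V_i^2$ a.s., this is the first equivalence. The second is the criterion for relative stability of positive summands \cite[Theorem 8.8.1]{BGT}, applied to $V_i^2$. The remaining statements are the standard properties of the domain of attraction of the normal law \cite[XVII.5]{Fe}.
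\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{infer}}]
Statement (a) says that $\mu_2$ is slowly varying. When it holds, $b_n$ is as in Lemma \ref{classical}(b), so that $n\sigma_n/b_n\to1$ in probability and $b_n/\sqrt n\to\infty$.

\emph{Greenwood's formula.} Let $J\subset(a_F,b_F)$ be a compact interval. We have
\[
\frac1{R_n(Y_i)(R_n(Y_i)-1)}=\frac{w_{ni}^2}{(1-F_n(Y_i-))(1-F_n(Y_i))} .
\]
For each $t_1>a_F$, the observations above $t_1$ contribute at most $V(t_1)^2/n=o(\sigma_n^2)$ to $\sigma_n^2$. Apply Theorem \ref{weights} and Corollary \ref{rates} with $\gamma=0$, and let $t_1\downarrow a_F$. This gives, a.s.\ and uniformly in $t\in J$,
\begin{equation}\label{se}
\sum_iw_{ni}^2\sim\sigma_n^2,\qquad s_n(t)\sim(1-F(t))\sigma_n .
\end{equation}
By Proposition \ref{rankone},
\[
\sup_{t\in J}\Big|\frac{F_n(t)-F(t)}{s_n(t)}-\frac{\xi_n}{\sigma_n}\Big|=o_P\Big(1+\frac{|\xi_n|}{\sigma_n}\Big).
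\]
So (b) is equivalent to $\xi_n/\sigma_n\Rightarrow N(0,1)$, which is equivalent to (a) by Lemma \ref{classical}(b). The same display proves \eqref{simul}.

\emph{The bootstrap.} Put
\[
\pi_n=\frac{\sum_iV_iI(Y_i\le y)}{\sum_iV_i},\qquad g_i=(I(Y_i\le y)-\pi_n)V_i,\qquad\tau_n=\frac{|g|_2}n .
\]
Then $\sum_ig_i=0$ and $\tau_n\sim(1-F(y))\sigma_n$ a.s. By \eqref{dual},
\[
F_n(y)-\pi_n=D_n^{-1}\sum_ig_i\delta_{ni}=o_P(\tau_n).
\]
Let $g_i^\#$ and $V_i^\#$ be the resampled values. By Lemma \ref{bootw},
\[
F_n^\#(y)-\pi_n=\frac{\sum_ig_i^\#(1+\delta_{ni}^\#)}{\sum_iV_i^\#(1+\delta_{ni}^\#)} .
\]
Taking conditional means shows that $|g^\#|_2=O_P(n\tau_n)$ and $|g^\#|_1=O_P(n)$. The average of the $V_i^\#$ has conditional mean $1+\xi_n\to1$ and conditional variance at most $\sigma_n^2\to0$. Since \eqref{dual} also holds for $\delta_n^\#$, we obtain
\begin{equation}\label{boot}
\frac{F_n^\#(y)-F_n(y)}{\tau_n}=\zeta_n+o_P(1),\qquad\zeta_n=\frac{\sum_ig_i^\#}{|g|_2}.
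\end{equation}
Given the data, the law of $\zeta_n$ lies in the set $\mathcal M$ of laws with mean $0$, variance $1$ and fourth moment at most $4$. This set is weakly compact.

Suppose that (a) holds. By \eqref{DAN}, $|g|_\infty/|g|_2\to0$ in probability. By Lindeberg's theorem, the conditional law of $\zeta_n$ tends to $N(0,1)$ in probability. After division by $(1-F(y))b_n/n$, both laws in (c) thus tend to $N(0,1)$. P\'olya's theorem gives (c).

Suppose that (c) holds. Take two independent data sequences, with scales $\tau_n$ and $\tau_n'$. By (c) and \eqref{boot}, every subsequence has a further subsequence along which the following hold a.s. The Kolmogorov distance between the two bootstrap laws tends to zero, and each of these laws, rescaled by its own scale, approaches $\mathcal M$ in the L\'evy metric.

Fix such an outcome, and let $\rho\in[0,1]$ be a limit point of $\tau_n'/\tau_n$ or of $\tau_n/\tau_n'$. By compactness there are $\zeta,\zeta'$ with laws in $\mathcal M$ such that $\zeta$ and $\rho\zeta'$ have the same law. Comparing variances gives $\rho=1$. Hence $\tau_n'/\tau_n\to1$ in probability, and so $\log\sigma_n-\log\sigma_n'\to0$ in probability. By the symmetrization inequality, $\sigma_n$ divided by its median tends to one in probability. Lemma \ref{classical}(b) gives (a).

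\emph{The Kolmogorov statistic.} Assume (a). Choose $\epsilon_n\downarrow0$ so slowly that \eqref{DAN} holds with $\epsilon=\epsilon_n$. Put
\[
\tilde V_i=V_iI(V_i\le\epsilon_nb_n),\qquad r_n(t)=E[\tilde V_1^2;Y_1\le t]/E\tilde V_1^2 .
\]
Then $r_n$ is a continuous distribution function, so $E[\tilde V_1^2;r_n(Y_1)\le s]=sE\tilde V_1^2$ for $0\le s\le1$. Define
\[
B_n(s)=\frac1{b_n}\sum_{i\le n}\big\{\tilde V_iI(r_n(Y_i)\le s)-E[\tilde V_1;r_n(Y_1)\le s]\big\}.
\]
The summands, including the factor $1/b_n$, are bounded by $\epsilon_n$, and the indexing sets are nested. The variance of $B_n(s)-B_n(s')$ is at most $c|s-s'|$. Since $n/b_n^2\to0$, the covariance tends to $\min(s,s')$. The Lindeberg CLT for classes that change with $n$ and satisfy a uniform entropy bound \cite[Theorem 2.11.22]{VW} gives $B_n\Rightarrow B$ in $\ell^\infty[0,1]$.

By \eqref{DAN}, uniformly in $t\in\R$,
\[
\frac n{b_n}U_n(I_{(-\infty,t]})=B_n(r_n(t))-F(t)B_n(1)+o_P(1).
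\]
By Proposition \ref{compare}, the same expansion holds for $n(F_n(t)-F(t))/b_n$. For each $t>a_F$ we have $1-r_n(t)\le V(t)^2/E\tilde V_1^2\to0$. Choose $t_n\downarrow a_F$ with $r_n(t_n)\to1$. The expansion is uniformly $B_n(r_n(t))+o_P(1)$ for $t\le t_n$, and uniformly $(1-F(t))B_n(1)+o_P(1)$ for $t>t_n$. So the supremum of its absolute value converges in law to $\sup_{0\le s\le1}|B(s)|$. Together with \eqref{se} and $n\sigma_n/b_n\to1$, this proves \eqref{KS}.
\end{proof}

\end{document}
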